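\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\diag}{\operatorname{diag}}
\numberwithin{equation}{section}

\title{How Often Does a Spiked Eigenvalue Cross Its Limit?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix an $n\times n$ GOE matrix, add a rank one spike, and let its strength
run from the critical value to infinity. For large $n$, the largest
eigenvalue stays below its classical limit throughout with probability of
order $n^{-1/16}$, and the same holds for staying above. The number of
strengths at which it equals the limit is asymptotic in probability to
$\frac{1}{6\pi}\log n$. The same laws hold for the largest eigenvalue of
the real Gaussian spiked population model with one spike, with $\min(n,p)$
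in place of $n$. The proofs rest on an approximation by Kac's random series
which is uniform in the spike strength and has an error of optimal order.
\end{abstract}

\section{Introduction}

This paper studies the largest eigenvalue of a deformed random matrix as a
function of the strength of the deformation, the noise being held fixed. We
treat the deformed GOE and the spiked population model, each with one spike.

\subsection{The models and earlier work}

Let $G\in GOE(n,\frac{\sigma^2}{n})$ and $A_\theta=\theta E_{1,1}+G$. For
$\theta\geq\sigma$, the largest eigenvalue $\lambda_1(A_\theta)$ converges
to $\lambda_\theta=\theta+\sigma^2/\theta$. In the spiked population model
one takes $n$ Gaussian samples with covariance
$\diag\{\theta^2,1,\dots,1\}$, and the largest sample eigenvalue has a
similar limit. For the fluctuations, see \cite{bbp,peche} (complex case),
\cite{paul} (real case, above the threshold), \cite{bv} (real case, within
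$O(n^{-1/3})$ of the threshold), \cite{ky} (Wigner matrices, almost down to
that window) and \cite{bf} (nonlinear spikes).

Peng \cite{peng} proved deviation bounds in both models by slicing the
sphere. For the GOE, the key estimate there is
\begin{equation}\label{slice}
E\Big[\max_{|x|=1,\;x_1=u}x^*Gx\Big]\leq2\sigma\sqrt{1-u^2},
\qquad 0\leq u\leq1,
\end{equation}
and the slices are then combined by a union bound. This suggests a question:
how likely is it that the bound in \eqref{slice} holds on all slices at once,
with no expectation? Since
$\inf_{\theta\geq\sigma}(\lambda_\theta-\theta u^2)=2\sigma\sqrt{1-u^2}$,
we have
\begin{equation}\label{dual}
\max_{|x|=1}\Big(x^*Gx-2\sigma\sqrt{1-x_1^2}\Big)
=\sup_{\theta\geq\sigma}\big(\lambda_1(A_\theta)-\lambda_\theta\big).
\end{equation}
So we are asking for the probability that $\lambda_\theta$ is an upper bound
for every spike strength. One can also ask how many times the two curves
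meet.

We have not found either question in the literature. The limit theorems
above do not answer them, because the sign of
$\lambda_1(A_\theta)-\lambda_\theta$ must be followed through about $\log n$
scales of $\theta-\sigma$, on an event whose probability tends to zero. Two
other works are related. When $\sigma=1$, the reciprocals of the meeting
points are real resonances of $G$ coupled to a half-line; Kozhan
\cite{kozhan} found the joint density of all eigenvalues and resonances of
that operator. Lambert and Paquette \cite{lp} coupled the characteristic
polynomial of $G$ with a Gaussian analytic function.

The answers come from Kac's series \cite{kac}
\[
f(z)=\sum_{j\geq0}\xi_jz^j,\qquad \xi_j\ \text{i.i.d.}\ \mathcal N(0,1).
\]
For the probability that $f$, or a truncation of it, has no zero in a real
interval, see \cite{dpsz,gm} (existence and universality of the exponent),
\cite{ms} (Pfaffian structure), \cite{ps} (value of the exponent) and
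\cite{ftz} (exact asymptotics, which we use).

\subsection{Main results}

For the deformed GOE, theorem \ref{GOE} gives, for large $n$ and
$0\leq t\leq\sigma/\sqrt n$,
\[
P\big(\lambda_1(A_\theta)\leq\lambda_\theta+t\ \text{for all }
\theta\geq\sigma\big)\asymp\Big(\frac{\sqrt n\,t}{\sigma}+n^{-1/6}\Big)^{3/8}.
\]
At $t=0$ this is $n^{-1/16}$, with no logarithmic correction. The theorem
also shows that the curves typically meet about $\frac1{6\pi}\log n$ times.
Theorem \ref{SPM} is the counterpart for the spiked population model, and it
needs no assumption on $p/n$. Both come from the approximation in theorem
\ref{KAC}, which covers all spike strengths from the critical one upwards.
Section 4 outlines the argument.

\section{Notation}

We follow \cite{peng}. The transpose is $x^*$, the Euclidean norm is $|x|$,
and $E_{i,j}$ is a matrix unit. A matrix in $GOE(n,\frac{\sigma^2}{n})$ is
symmetric, with independent centered Gaussian entries of variance
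$2\sigma^2/n$ on the diagonal and $\sigma^2/n$ above it.

The letters $C$ and $\kappa$ denote positive constants that may change from
line to line. They are absolute except in section 7. We write $a\asymp b$
for $\kappa b\leq a\leq Cb$. Put
\[
\Psi(z)=(1-z^2)f(z)\quad(0\leq z<1),\qquad\Psi(1)=0,\qquad
X(s)=\frac{f(\tanh s)}{\cosh s}.
\]
Then $\Psi(\tanh s)=X(s)\sech s$. Since $E[f(z)f(z')]=1/(1-zz')$, the
process $X$ is stationary, with covariance $\sech(s-s')$.

\section{Statement of Main Results}

In all three theorems $m_0$ is an absolute constant, and one matrix $G$ is
used for all $\theta$.

\begin{theorem}\label{GOE}
Let $G\in GOE(n,\frac{\sigma^2}{n})$, $A_\theta=\theta E_{1,1}+G$ and
$\lambda_\theta=\theta+\sigma^2/\theta$.

(i): For $n\geq m_0$, $t\geq0$ and either choice of sign,
\[
P\big(\pm(\lambda_1(A_\theta)-\lambda_\theta)\leq t\ \text{for all }
\theta\geq\sigma\big)
\asymp\min\Big\{1,\frac{\sqrt n\,t}{\sigma}+n^{-1/6}\Big\}^{3/8}.
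\]

(ii): Let $Z$ be the number of $\theta\geq\sigma$ with
$\lambda_1(A_\theta)=\lambda_\theta$. Then $Z/\log n\to\frac1{6\pi}$ in
probability as $n\to\infty$.
\end{theorem}

By \eqref{dual}, the bound in \eqref{slice} holds on all slices at once with
probability of order $n^{-1/16}$.

\begin{theorem}\label{SPM}
Let $G\in\mathbb R^{p\times n}$ have i.i.d. $\mathcal N(0,1)$ entries,
$\Sigma=\diag\{\theta^2,1,\dots,1\}$ and
$S_\theta=\frac1n\Sigma^{1/2}GG^*\Sigma^{1/2}$. Put
\[
c=\frac{p-1}{n},\qquad m=\min\{n,p-1\},\qquad
\lambda_{\theta,c}=\theta^2+\frac{c\,\theta^2}{\theta^2-1}.
\]

(i): For $m\geq m_0$, $t\geq0$ and either choice of sign,
\[
P\big(\pm(\lambda_1(S_\theta)-\lambda_{\theta,c})\leq t\theta^2\
\text{for all }\theta^2\geq1+\sqrt c\big)
\asymp\min\big\{1,\sqrt n\,t+m^{-1/6}\big\}^{3/8}.
\]

(ii): Let $Z$ be the number of values $\theta^2\geq1+\sqrt c$ with
$\lambda_1(S_\theta)=\lambda_{\theta,c}$. Then $Z/\log m\to\frac1{6\pi}$ in
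probability as $m\to\infty$.
\end{theorem}

To treat the models together, put $m=n$ for the GOE, and define a parameter
$z\in(0,1]$ and a normalized error $Y(z)$ by
\begin{align*}
z&=\frac\sigma\theta,&
Y(z)&=\sqrt{\frac n2}\,\frac{\lambda_1(A_\theta)-\lambda_\theta}{\sigma}
&&\text{(GOE)},\\
z&=\frac{\sqrt c}{\theta^2-1},&
Y(z)&=\sqrt{\frac n2}\,
\frac{\lambda_1(S_\theta)-\lambda_{\theta,c}}{\theta^2}
&&\text{(population model)}.
\end{align*}

\begin{theorem}\label{KAC}
In either model, for $m\geq m_0$, the process $Y$ and the series $f$ can be
realized on one probability space so that the following hold.

(i): There is a random variable $R\geq1$ with $E[e^R]\leq C$ and
\[
\sup_{0<z\leq1}|Y(z)-\Psi(z)|\leq CR^4m^{-1/6}.
\]

(ii): The difference between $Z$ and the number of zeros of $f$ in
$(0,1-m^{-1/3})$ is bounded in probability as $m\to\infty$.
\end{theorem}

For the GOE, part (i) says that
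\[
\lambda_1(A_\theta)=\lambda_\theta+\sigma\sqrt{2/n}\;\Psi(\sigma/\theta)
+O(R^4\sigma n^{-2/3})
\]
simultaneously for all $\theta\geq\sigma$. The order of the error cannot be
improved: $\Psi(1)=0$, while $\lambda_1(A_\sigma)$ fluctuates on the scale
$\sigma n^{-2/3}$ \cite{bv}.

\section{Outline of Proof}

Consider the GOE with $\sigma=1$. In tridiagonal form, the upper corner of
$G$ is a small perturbation of the matrix with $0$ on the diagonal and $1$
next to it. With the spike added, that matrix has the eigenvector
$(1,z,z^2,\dots)$, where $z=1/\theta$. First order perturbation theory gives
the $k$-th diagonal entry the weight $z^{2k}$ and the $k$-th off-diagonal
entry the weight $2z^{2k+1}$. This produces Kac's series. We control the
remainder by summation by parts, using the slow decrease of the off-diagonal
entries to absorb the noise, as was done for the undeformed edge in
\cite{rrv,lr}.

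In the time $s=\operatorname{artanh}z$, the error in theorem \ref{KAC}(i)
perturbs $X(s)$ by $O(R^4e^{s-T})$, with $T=\frac16\log n$. The process $X$
has zeros at rate $1/\pi$, and keeps its sign on $[0,T]$ with probability of
order $e^{-3T/8}$. This explains the numbers $\frac1{6\pi}$ and $\frac1{16}$.

To lose only a constant factor we need two more facts. First, raising the
barrier by an integrable function increases the probability of staying below
it by a bounded factor. This also shows that $R$ keeps its exponential tail
on the rare event. Second, a shift of the $\xi_j$ of bounded Euclidean length
moves the whole curve $Y$ by more than the error. To count zeros we also need
to control derivatives, which we do by analytic continuation in $\theta$.

\section{Approximation by Kac's Series: Proof of Theorem \ref{KAC}(i)}

From now on $\sigma=1$ and $m$ is large. Let $N=2^{l_0}$ be the power of $2$
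with $N^3\leq m<8N^3$. Put $z_*=1-1/N$ and
$T_*=\operatorname{artanh}z_*=\frac12\log(2N-1)$.

\subsection{Tridiagonal Form}

Let $Q_\nu$ be the increasing map which sends $\mathcal N(0,1)$ to the
$\chi_\nu$ distribution, and let $Q_0=0$. From a real sequence $\xi$ we build
a symmetric tridiagonal matrix $J$, with diagonal $a_0,\dots,a_{d-1}$ and
off-diagonal $b_0,\dots,b_{d-2}$, and a number $\zeta>0$.

For the GOE, let $d=n$, $\zeta=1$, $\alpha=\sqrt{2/n}$, $\beta=0$ and
\[
a_k=\sqrt{2/n}\,\xi_{2k},\qquad b_k=Q_{n-k-1}(\xi_{2k+1})/\sqrt n.
\]
For the population model, let $q=p-1$, $d=\min\{n,p\}$,
$\alpha=\sqrt{2/q}$, $\beta=\sqrt{2/n}$ and
\begin{gather*}
U_k=Q_{n-k}(\xi_{2k})/\sqrt n,\qquad W_k=Q_{q-k}(\xi_{2k+1})/\sqrt q,\\
a_k=(U_k^2-1)/\sqrt c+\sqrt c\,(W_k^2-1),\qquad b_k=W_kU_{k+1},\qquad
\zeta=U_0^2.
\end{gather*}
In both cases $m\leq d\leq m+1$ and
$\sqrt{2/m}\leq\alpha+\beta\leq2\sqrt{2/m}$. Let $\Lambda(w)$ be the largest
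eigenvalue of $J(w)=J+w\zeta E_{0,0}$. When the $\xi_j$ are i.i.d.
$\mathcal N(0,1)$, the process $Y$ is realized by
\begin{equation}\label{Y}
Y(z)=\frac{\Lambda(1/z)-z-1/z}{v(z)},\qquad v(z)=\alpha+\beta/z.
\end{equation}

Indeed, the Householder reductions \cite{trotter,de} fix the spike direction,
as noted in \cite{bv}, so one reduction serves for all $\theta$. For the GOE
it turns $A_\theta$ into $J(\theta)$. In the population model it turns
$G/\sqrt n$ into a lower bidiagonal matrix $B$ with $B_{k,k}=U_k$ and
$B_{k+1,k}=\sqrt c\,W_k$. After zero columns are deleted,
$B^*\Sigma B=(1+c)I+\sqrt c\,J(1/z)$. Now \eqref{Y} follows from
$\lambda_{\theta,c}=1+c+\sqrt c\,(z+1/z)$ and
$\sqrt c\,v(z)=\sqrt{2/n}\,\theta^2$.

Put $V_{2k}=a_k$ and $V_{2k+1}=2(b_k-1)$, and define remainders by
\[
V_j=\alpha\xi_j+\beta\xi_{j+1}+e_j\quad(0\leq j\leq2d-2),\qquad
\zeta-1=\beta\xi_0+e_*.
\]

\begin{lemma}\label{entries}
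Let $\eta_j=(1+\xi_j^2+\xi_{j+1}^2)/m$. For every real sequence $\xi$ we have
$|e_*|\leq C\beta^2(1+\xi_0^2)$ and
\[
|e_j|\leq C\Big(\eta_j+\frac jm\Big),\qquad e_{2k}\leq C\eta_{2k},\qquad
e_{2k+1}\leq C\eta_{2k+1}-\frac{k+1}{2m}.
\]
\end{lemma}

\begin{proof}
Apply lemma \ref{chi} to each $\chi$ variable. For the GOE use
$2(b-1)=(b^2-1)-(b-1)^2$. For the population model use
\[
2(WU-1)=(W^2-1)+(U^2-1)-(W-U)^2,
\]
the bound $(W-U)^2\leq2(W-1)^2+2(U-1)^2$, and
$\frac1{n\sqrt c}=\frac{\sqrt c}q\leq\frac1m$.
\end{proof}

\subsection{The Size of the Noise}

For a dyadic interval of integers $I=[i2^l,(i+1)2^l)$, where $i,l\geq0$, let
\[
\ell_I=2^{-l/2}\sum_{j\in I}\xi_j,\qquad\gamma_I=(i+1)^{-2}2^{-|l-l_0|}.
\]
Define
\begin{equation}\label{R}
R=1+\log\sum_I\gamma_I\cosh\ell_I.
\end{equation}
Since $1\leq\sum_I\gamma_I\leq C$, we have $R\geq1$ and $E[e^R]\leq C$.

\begin{lemma}\label{sums}
Let $f_j(z)=\sum_{i\geq0}\xi_{j+i}z^i$. For $j\geq0$, $k\geq1$ and complex
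$z$ with $|z|<1$,
\begin{align}
|\xi_j+\dots+\xi_{j+k-1}|&\leq CR\sqrt N\,(1+k/N)(1+j/N)^{1/4},
\label{partial}\\
|f_j(z)|&\leq CR\sqrt N\,\frac{|1-z|}{1-|z|}
\Big(1+\frac1{N(1-|z|)}\Big)(1+j/N)^{1/4}.\label{fj}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{R}, $|\ell_I|\leq R+2\log(i+1)+|l-l_0|$. The interval $[j,j+k)$ is
a disjoint union of dyadic intervals, at most two of each length $2^l\leq k$.
Each of them has $i+1\leq2^{|l-l_0|}(1+j/N)(1+k/N)$, so it contributes at most
\[
CR\,2^{l/2+|l-l_0|/4}(1+j/N)^{1/4}(1+k/N)^{1/4}.
\]
Since $\sum_{2^l\leq k}2^{l/2+|l-l_0|/4}\leq C\sqrt N(1+k/N)^{3/4}$, we get
\eqref{partial}. Then \eqref{fj} follows from
$f_j(z)=(1-z)\sum_{k\geq1}z^{k-1}(\xi_j+\dots+\xi_{j+k-1})$.
\end{proof}

In particular,
\begin{equation}\label{Psi}
|\Psi(z)|\leq CR\sqrt N\,(1-z+1/N)\quad(0\leq z\leq1),\qquad
|\zeta-1|\leq CR^2/N.
\end{equation}

\subsection{The Quadratic Form}

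Fix $0<z\leq z_*$, and write $w=1/z$ and $v=v(z)$. Let
$x=(x_0,\dots,x_{d-1})$ be a unit vector with nonnegative coordinates,
extended by zeros. Define
\begin{gather*}
D_k=x_{k+1}-zx_k,\qquad\Pi_{2k}=x_k^2,\qquad\Pi_{2k+1}=x_kx_{k+1},\\
\mathcal E(x)=w|D|^2+\sum_k\frac kmx_k^2.
\end{gather*}
For a sequence $h$ with all $|h_j|\leq1$, a superscript $h$ marks an object
built from $\xi+h$. The quantities $f$, $\Psi$ and $R$ always refer to $\xi$.
Put
\[
H_h(x)=w\beta h_0x_0^2+\sum_j(\alpha h_j+\beta h_{j+1})\Pi_j.
\]

\begin{lemma}\label{form}
With $\epsilon=R^4vN^{-1/2}$, we have
\[
-C\mathcal E(x)-C\epsilon\leq x^*J^h(w)x-z-w-v\Psi(z)-H_h(x)
\leq-\tfrac18\mathcal E(x)+C\epsilon.
\]
\end{lemma}

\begin{proof}
Expanding $|D|^2$ gives
\[
x^*J^h(w)x-z-w=-w|D|^2+\sum_jV_j^h\Pi_j+w(\zeta^h-1)x_0^2.
\]
Let $F_j=\alpha f_j(z)+\beta f_{j+1}(z)$. Then
$\alpha\xi_j+\beta\xi_{j+1}=F_j-zF_{j+1}$ and $F_0+w\beta\xi_0=vf(z)$. Also
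$\Pi_{2k+1}-z\Pi_{2k}=x_kD_k$ and $\Pi_{2k+2}-z\Pi_{2k+1}=x_{k+1}D_k$.
Summing by parts, we find that the quantity in the lemma equals
$-w|D|^2+K_1+K_2+K_3+K_4$, where
\begin{align*}
K_1&=vf(z)(x_0^2-1+z^2),&
K_2&=\sum_k(F_{2k+1}x_k+F_{2k+2}x_{k+1})D_k,\\
K_3&=we_*^hx_0^2,&K_4&=\sum_je_j^h\Pi_j.
\end{align*}

Let $g_k=R^2N^{-2}(1+k/N)^{1/2}$. Lemma \ref{sums} gives
$F_j^2+\eta_j^h\leq Cg_j$ and $f(z)^2+\xi_0^2\leq CR^2N$. We also have
$zv\leq\alpha+\beta\leq CN^{-3/2}$, $w\beta\leq v$ and
$R^4N^{-2}\leq C\epsilon$.

Since $1-x_0^2=|zx+D|^2\leq1$, we have $|x_0^2-1+z^2|\leq2|D|$. Therefore
\[
|K_1|\leq\tfrac w4|D|^2+4zv^2f(z)^2\leq\tfrac w4|D|^2+C\epsilon,\qquad
|K_2|\leq\tfrac14|D|^2+C\sum_kg_kx_k^2.
\]
Lemma \ref{entries} gives $|K_3|\leq C\epsilon$ and
$|K_4|\leq C\sum_k(g_k+k/m)x_k^2$. For a better upper bound on $K_4$, note that
\[
x_kx_{k+1}\geq zx_kx_{k+1}=x_{k+1}^2-x_{k+1}D_k
\geq\tfrac12(x_{k+1}^2-D_k^2).
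\]
As $\Pi_j\geq0$ and $d-1\leq m$, the one-sided bounds in lemma \ref{entries}
give
\[
K_4\leq C\sum_kg_kx_k^2-\sum_k\frac k{4m}x_k^2+\tfrac14|D|^2.
\]
Finally, $Cg_k\leq\frac k{8m}+C'R^4N^{-2}$ for another absolute constant $C'$.
Adding the estimates and using $w\geq1$ proves both inequalities.
\end{proof}

The next proposition contains theorem \ref{KAC}(i).

\begin{proposition}\label{push}
There is an absolute constant $C_0\geq1$ such that
$|\Psi|\leq C_0RN^{-1/2}$ on $[z_*,1]$ and
\begin{equation}\label{approx}
|Y-\Psi|\leq C_0R^4N^{-1/2}\quad\text{on }(0,1].
\end{equation}
Moreover, let $a$ be an integer with $64\leq a\leq\sqrt N$, and let
$h_j=aN^{-1/2}1_{\{j<2a^2N\}}$. Then
\begin{equation}\label{shift}
\pm(Y^{\pm h}-\Psi)\geq(a/4-C_0R^4)N^{-1/2}\quad\text{on }(0,1].
\end{equation}
\end{proposition}

\begin{proof}
The bound on $\Psi$ is in \eqref{Psi}.

The case $z\leq z_*$. The off-diagonal entries are nonnegative, so the largest
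eigenvalue is the maximum of the quadratic form over nonnegative unit vectors.
Hence lemma \ref{form} with $h=0$ bounds $Y-\Psi$ from above. For the lower
bound take the unit vector $\hat x$ with $\hat x_k=\hat x_0z^k$, $k<d$. It
satisfies
\[
\mathcal E(\hat x)\leq z^{2d-1}+\frac{z^2}{m(1-z^2)}\leq CN^{-2}\leq C\epsilon.
\]
This proves \eqref{approx}.

For the given $h$ and any nonnegative unit vector $x$, we use
$x_0^2\geq1-2z^2-2|D|^2$ to get
\begin{align*}
H_h(x)&\geq\frac a{\sqrt N}\Big[\frac{w\beta}4x_0^2
+(\alpha+\beta)\sum_{k<a^2N}x_k^2\Big]\\
&\geq\frac a{\sqrt N}\Big[\frac v4-\frac\beta2w|D|^2
-\frac{\alpha+\beta}{a^2N}\sum_kkx_k^2\Big]
\geq\frac{av}{4\sqrt N}-\frac18\mathcal E(x).
\end{align*}
The last step uses $a\leq\sqrt N$, $\beta\leq\frac14$,
$(\alpha+\beta)m\leq8N^{3/2}$ and $a\geq64$. Now apply the upper bound of lemma
\ref{form} with $-h$ and all $x$, and its lower bound with $h$ and $x=\hat x$.
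This proves \eqref{shift}.

The case $z_*\leq z\leq1$. Let $w_*=1/z_*$, and let $\hat x$ be the test vector
at $z_*$, so that $\hat x_0^2\leq4/N$. For $1\leq w\leq w_*$,
\[
\hat x^*J(w_*)\hat x-CR^2N^{-2}
\leq\hat x^*J(w)\hat x\leq\Lambda(w)\leq\Lambda(w_*),
\]
because $w_*-1\leq2/N$ and $\zeta\leq CR^2$. The same holds for the matrices
built from $\xi\pm h$. On this range $z+1/z=2+O(N^{-2})$,
$1\leq v(z_*)/v(z)\leq2$ and $|\Psi|\leq CRN^{-1/2}$. So the bounds just proved
at $z_*$ extend to $[z_*,1]$, with a larger $C_0$.
\end{proof}

\section{Staying on One Side: Proof of Theorems \ref{GOE}(i) and \ref{SPM}(i)}

Both statements are equivalent to
\begin{equation}\label{goal}
P(\pm Y\leq\tau\text{ on }(0,1])\asymp\min\{1,\delta\}^{3/8},\qquad
\delta=\tau+N^{-1/2},\quad\tau\geq0.
\end{equation}
We treat the sign $+$. The other sign is identical, because proposition
\ref{push} is symmetric and $(-X,R)$ has the same law as $(X,R)$.

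\subsection{Moving the Barrier}

Let $\mathcal P(T)=P(X\leq0\text{ on }[0,T])$. By proposition \ref{FTZ},
$\mathcal P(T)\asymp e^{-3T/8}$ for $T\geq0$. The next lemma uses averaging to
reduce a general barrier to a constant one. For constant barriers, compare
\cite{ffm}, where log-concavity is also used.

\begin{lemma}\label{barrier}
For $T>0$ and every continuous $\varphi:[0,T]\to[0,\infty)$,
\begin{align}
P(X\leq\varphi\text{ on }[0,T])
&\leq\exp\Big(-\frac38T+C\int_0^T\varphi\Big),\label{bar1}\\
E[e^R;\,X\leq\varphi\text{ on }[0,T]]
&\leq C\exp\Big(-\frac38T+C\int_0^T\varphi\Big).\label{bar2}
\end{align}
\end{lemma}

\begin{proof}
First consider a constant barrier. By proposition \ref{gauss}(b), the function
$\phi_L(y)=\log P(X\leq y\text{ on }[0,L])$ is concave. We have
$P(X\leq-1\text{ on }[0,1])>0$, as one sees by making $\xi_0$ very negative.
So proposition \ref{gauss}(a) gives $\phi_L(-1)\geq-C(L+1)$. For $y\geq0$ it
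follows that
\begin{equation}\label{level}
\phi_L(y)\leq\phi_L(0)+y(\phi_L(0)-\phi_L(-1))\leq-\tfrac38L+C+Cy(L+1).
\end{equation}

Let $P_\varphi$ be the probability in \eqref{bar1}, and let $\bar\varphi$ be the
mean of $\varphi$. Extend $\varphi$ periodically from $[0,T)$. By stationarity
and proposition \ref{gauss}(a), for every integer $k\geq1$ and every
$s'\in[0,T)$,
\[
P\big(X(s)\leq\varphi(s+s')\text{ for }0\leq s\leq kT\big)\geq P_\varphi^{k+1}.
\]
By proposition \ref{gauss}(b), this lower bound also holds for the averaged
barrier $\frac1l\sum_{i=0}^{l-1}\varphi(s+iT/l)$. These Riemann sums converge
to $\bar\varphi$ uniformly in $s$. Hence
$(k+1)\log P_\varphi\leq\phi_{kT}(y)$ for every $y>\bar\varphi$. Insert
\eqref{level}, let $k\to\infty$, and then let $y\downarrow\bar\varphi$. This
proves \eqref{bar1}.

For a dyadic interval $I$ of length $2^l$ and $s\geq0$,
\[
0\leq\psi_I(s):=E[\ell_IX(s)]
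=2^{-l/2}\sech s\sum_{j\in I}\tanh^js
\leq2\min\{2^{l/2}e^{-s},2^{-l/2}e^s\}.
\]
Thus $\int_0^\infty\psi_I\leq4$. By the Cameron--Martin formula,
\[
E[e^{\pm\ell_I};\,X\leq\varphi\text{ on }[0,T]]
\leq e^{1/2}P(X\leq\varphi+\psi_I\text{ on }[0,T]).
\]
Apply \eqref{bar1} and sum with the weights $\gamma_I$ to obtain \eqref{bar2}.
\end{proof}

\subsection{Upper Bound}

Let $k\geq1$ be an integer. If $Y\leq\tau$ on $(0,1]$ and $k\leq R<k+1$, then
\eqref{approx} gives $X(s)\leq Ck^4\delta e^s$ for all $s\geq0$. If
$k^4\delta<1$, this barrier has integral at most $C$ on
$[0,-\log(k^4\delta)]$. So \eqref{bar2} yields
\[
P(Y\leq\tau\text{ on }(0,1],\ k\leq R<k+1)\leq Ce^{-k}(k^4\delta)^{3/8}.
\]
If $k^4\delta\geq1$, the same bound follows from $E[e^R]\leq C$. Summing over
$k$ gives the upper bound in \eqref{goal}.

\subsection{Lower Bound}

By \eqref{bar2} with $\varphi=0$, there is an absolute constant $\rho\geq1$
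such that
\begin{equation}\label{rho}
P(X\leq0\text{ on }[0,T],\ R>\rho)\leq\tfrac14\mathcal P(T)
\quad\text{for all }T>0.
\end{equation}

The case $\tau\leq2C_0\rho^4N^{-1/2}$. Let $\mathcal B$ be the set of sequences
$\xi$ for which $R\leq\rho$ and $X\leq0$ on $[0,T_*]$. Then
$P(\mathcal B)\geq\frac34\mathcal P(T_*)\geq\kappa N^{-3/16}$. On $\mathcal B$
we have $\Psi\leq C_0\rho N^{-1/2}$ on all of $(0,1]$.

Fix an integer $a>\max\{64,8C_0\rho^4\}$, and take $m_0$ so large that
$a\leq\sqrt N$. Let $h$ be as in proposition \ref{push}. By \eqref{shift},
$Y^{-h}<0$ on $(0,1]$ whenever $\xi\in\mathcal B$. Equivalently, $Y<0$ on
$(0,1]$ whenever $\xi+h\in\mathcal B$. Therefore
\[
P(Y<0\text{ on }(0,1])\geq P(\xi+h\in\mathcal B)
=E\big[e^{\sum_jh_j\xi_j-|h|^2/2};\,\mathcal B\big].
\]
Here $|h|^2=2a^4$, and $|\sum_jh_j\xi_j|\leq C\rho a^3$ on $\mathcal B$ by
\eqref{partial}. So the probability is at least $\kappa N^{-3/16}$, which is of
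order $\delta^{3/8}$ in this case.

The case $\tau>2C_0\rho^4N^{-1/2}$. Now $\tau\geq\delta/2$, and
$Y\leq\Psi+\tau/2$ when $R\leq\rho$. By stationarity,
$E[\sup_{s\geq T}|X(s)|\sech s]\leq C_1e^{-T}$ for an absolute constant $C_1$.
Take $T=\log(1+4C_1/\tau)$. By Markov's inequality, the event
\[
\{X(s)\leq\tfrac\tau2\cosh s\text{ for all }s\geq T\}
\]
has probability at least $\frac12$. By proposition \ref{gauss}(a) and
\eqref{rho}, its intersection with $\{X\leq0\text{ on }[0,T],\ R\leq\rho\}$ has
probability at least $\frac14\mathcal P(T)\geq\kappa\min\{1,\tau\}^{3/8}$. On
this intersection $Y\leq\tau$ on $(0,1]$. This completes the proof of
\eqref{goal}.

\section{Counting Crossings: Proof of Part (ii) of the Theorems}

\subsection{Analytic Continuation}

Let $J'$ be $J$ without row and column $0$, and let $\mu_1>\mu_2>\cdots$ be its
eigenvalues. Let $\omega_i$ be $b_0^2$ times the squared first coordinate of
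its $i$-th unit eigenvector, and put
\[
\Gamma(\lambda)=\lambda-a_0-\sum_i\frac{\omega_i}{\lambda-\mu_i}.
\]
The function $\Lambda$ is increasing and convex, and $\Lambda>\mu_1$. The Schur
complement formula gives $\Gamma(\Lambda(w))=\zeta w$, and so
\begin{equation}\label{schur}
\frac\zeta{\Lambda'(w)}=\Gamma'(\Lambda(w))
\geq\frac{\omega_1}{(\Lambda(w)-\mu_1)^2}.
\end{equation}

\begin{lemma}\label{koebe}
Let $w_0\in\mathbb R$ and $0<r\leq\frac12(\Lambda(w_0)-\mu_1)$. Then $\Lambda$
extends holomorphically to the disc $|w-w_0|<r/(4\Lambda'(w_0))$, and
$|\Lambda(w)-\Lambda(w_0)|<r$ there.
\end{lemma}

\begin{proof}
On the disc $|\lambda-\Lambda(w_0)|<r$ we have $|\arg(\lambda-\mu_i)|<\pi/6$
for all $i$. Hence $\operatorname{Re}\Gamma'>0$ there, so $\Gamma$ is injective
on the disc. By Koebe's one-quarter theorem, its image contains the disc of
radius $r\Gamma'(\Lambda(w_0))/4$ about $\zeta w_0$. The extension is
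$\Gamma^{-1}(\zeta w)$.
\end{proof}

\begin{lemma}\label{weight}
The variable $1/(m\omega_1)$ is bounded in probability as $m\to\infty$.
\end{lemma}

\begin{proof}
For the GOE, $\omega_1$ is the squared inner product of
$(G_{2,1},\dots,G_{n,1})$ with the top unit eigenvector of the complementary
minor. These two vectors are independent, so $n\omega_1$ is $\chi_1^2$.

In the population model, $(1+c)I+\sqrt c\,J'=(B')^*B'$, where $B'$ is $B$
without row and column $0$. The matrix $\sqrt n\,B'$ is distributed as the
bidiagonal form of a $q\times(n-1)$ Gaussian matrix, in a reduction which fixes
the first coordinate on the left. So the first coordinate $y$ of its top left
singular vector is distributed, up to sign, as a coordinate of a uniform point
on $S^{q-1}$. The first row of $B'$ is $(U_1,0,\dots,0)$, so the top right
singular vector has first coordinate $\|B'\|y/U_1$. Thus
\[
\omega_1=W_0^2\|B'\|^2y^2\geq W_0^2(U_1^2+cW_1^2)y^2.
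\]
Now $W_0,U_1,W_1\to1$ in probability, $qy^2\to\chi_1^2$ in law, and
$(1+c)/q\geq1/m$.
\end{proof}

\subsection{Comparison of the Zeros}

Fix $\varepsilon>0$. Choose $\rho$ large and $s_1>0$ small so that, for large
$m$, the event
\[
\Omega=\Big\{R\leq\rho,\quad\omega_1\geq\frac1{\rho m},\quad
\min_{[0,s_1]}|X|\geq s_1\Big\}
\]
has probability at least $1-\varepsilon$. We work on $\Omega$, and constants may
now depend on $\varepsilon$. Put $\mathcal R(s)=Y(\tanh s)\cosh s-X(s)$. By
\eqref{approx},
\begin{equation}\label{C0}
|\mathcal R(s)|\leq Ce^{-(T_*-s)},\qquad s>0.
\end{equation}
Write $\Delta=w-1+1/N$. By \eqref{Y}, \eqref{Psi} and \eqref{approx},
\begin{equation}\label{rough}
\Big|\Lambda(w)-2-\frac{(w-1)^2}w\Big|\leq\frac{C\Delta}N,
\qquad1\leq w\leq2\coth s_1.
\end{equation}
By convexity,
\begin{equation}\label{slope}
\Lambda'(w)\leq\frac{\Lambda(w+\Delta)-\Lambda(w)}\Delta\leq C\Delta,
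\qquad1\leq w\leq\coth s_1.
\end{equation}
Let $L$ be a large constant. We count the zeros of $Y(\tanh s)$ in three ranges.

\medskip
The range $0<s\leq s_1$. By \eqref{C0}, for large $m$ neither $X$ nor
$X+\mathcal R$ vanishes here.

\medskip
The range $s_1\leq s\leq T_*-L$. Here $w=\coth s$ satisfies
$w-1\geq e^{2L}/N$ and $\Delta\asymp e^{-2s}$. For large $L$, \eqref{rough} gives
\[
\Lambda(w)-\mu_1\geq\Lambda(w)-\Lambda(1)\geq\kappa\Delta^2.
\]
By lemma \ref{koebe} and \eqref{slope}, $\Lambda$ extends to a disc of radius
$\kappa\Delta$ about $w$, on which $|\Lambda-2|\leq C\Delta^2$. We take $\kappa$
so small that all points of this disc have real part at least $1$. The
denominator in \eqref{Y} then has modulus at least
$\alpha+\beta\geq\kappa N^{-3/2}$.

It follows from \eqref{Y} and \eqref{fj} that $\mathcal R$ extends
holomorphically to a disc of radius $\kappa$ about $s$, where
\[
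|\mathcal R|\leq Ce^s\Delta^2N^{3/2}+Ce^{-s}\sqrt N\leq Ce^{3(T_*-s)}.
\]
By Cauchy's estimate, $\mathcal R^{(8)}(s)$ obeys the same bound. On a unit
interval, Taylor's formula gives the interpolation inequality
\[
\|g'\|_\infty\leq C\big(y^{-1}\|g\|_\infty+y^7\|g^{(8)}\|_\infty\big),
\qquad0<y\leq1.
\]
Taking $y=e^{-(T_*-s)/2}$ and using \eqref{C0}, we obtain
\begin{equation}\label{C1}
|\mathcal R(s)|+|\mathcal R'(s)|\leq Ce^{-(T_*-s)/2},
\qquad s_1\leq s\leq T_*-L,
\end{equation}
with $C$ independent of $L$.

Next, for $0<y<1$,
\begin{equation}\label{nondeg}
P\Big(\min_{[0,1]}(|X|+|X'|)\leq y\Big)\leq Cy^{1/3}.
\end{equation}
Indeed, $\max_{[0,1]}(|X'|+|X''|)>y^{-1/3}$ has probability at most $Cy^{1/3}$.
Otherwise, the event in \eqref{nondeg} forces $|X|+|X'|\leq2y^{2/3}$ at a point
of a grid of mesh $y$. At each point this has probability at most $Cy^{4/3}$,
since $X(s)$ and $X'(s)$ are independent standard normal variables.

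Sum \eqref{nondeg} over unit intervals, with $y$ given by \eqref{C1}. Outside an
event of probability $Ce^{-L/6}$, we have
$|X|+|X'|>|\mathcal R|+|\mathcal R'|$ on $[s_1,T_*-L]$, and also
$|X|>|\mathcal R|$ at both endpoints. Then none of the functions
$X+y\mathcal R$, $0\leq y\leq1$, has a multiple zero or vanishes at an endpoint.
So they all have the same number of zeros in this range. Fix $L$ with
$Ce^{-L/6}\leq\varepsilon$.

\medskip
The range $T_*-L\leq s\leq\infty$. For large $m$ this is contained in
$1\leq w\leq1+L'/N$, where $L'=2e^{2L}$. Let $1-1/N\leq w_0\leq1+L'/N$. By
\eqref{rough}, \eqref{slope} and convexity,
\[
\Lambda'(w_0)\leq C/N,\qquad|\Lambda(w_0)-2|\leq CN^{-2}.
\]
By \eqref{Psi}, $\frac12\leq\zeta\leq2$. By \eqref{schur}, we may apply lemma
\ref{koebe} with $r=\frac12\sqrt{\Lambda'(w_0)/(\zeta\rho m)}$. For this choice
$r\leq CN^{-2}$ and $r/(4\Lambda'(w_0))\geq\kappa/N$. Hence
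\[
\tilde\Lambda(y)=N^2\big(\Lambda(1+y/N)-2\big)
\]
is holomorphic and bounded by $C$ in a fixed connected complex neighborhood of
$[-1,L']$. It is increasing on $[-1,L']$.

The zeros of $Y$ in this range give solutions of
$\tilde\Lambda(y)=y^2/(1+y/N)$ in $[0,L']$. Suppose that their number tends to
infinity along some sequence of realizations in $\Omega$ with $m\to\infty$. By
the theorems of Montel and Hurwitz, a subsequence of the functions
$\tilde\Lambda$ converges to $y^2$ on the neighborhood. This is impossible,
because $y^2$ decreases on $[-1,0]$. So for large $m$, $Y$ has at most $C$ zeros
in this range.

\medskip
By Rice's formula, the zeros of $X$ have intensity $1/\pi$. The number of them
in an interval of bounded length is therefore bounded in probability. Both $T_*$
and $\operatorname{artanh}(1-m^{-1/3})$ equal $\frac16\log m+O(1)$, so the three
ranges together prove theorem \ref{KAC}(ii).

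Finally, $X$ is ergodic, since its covariance tends to zero. The number of its
zeros in $[0,T]$, divided by $T$, thus tends to $1/\pi$. This proves theorems
\ref{GOE}(ii) and \ref{SPM}(ii).

\section{Summary}

For one spike and real Gaussian noise, the gap between the largest eigenvalue
and its limit follows Kac's series from the critical strength upwards. This
determines the probability of never crossing the limit up to a constant factor,
and the number of crossings up to a tight error. We have not shown that
$n^{1/16}$ times that probability converges. We have also not treated
non-Gaussian noise, several spikes, or the smallest sample eigenvalue.

\section{Appendix}

Here are the auxiliary results used above.

\begin{lemma}\label{chi}
Let $n\geq1$ and $0\leq k\leq n$ be integers, $\xi\in\mathbb R$ and
$U=Q_{n-k}(\xi)/\sqrt n$. Then
\[
\Big|U^2-1+\frac kn-\sqrt{\frac2n}\,\xi\Big|\leq\frac k{2n}+C\frac{1+\xi^2}n,
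\qquad(U-1)^2\leq C\frac{1+k+\xi^2}n.
\]
\end{lemma}

\begin{proof}
Let $\nu\geq1$. The ratio of the $\chi_\nu$ density to the
$\mathcal N(\sqrt{\nu-1},\frac12)$ density vanishes for $y<0$. For $y>0$ its
logarithmic derivative is $(y-\sqrt{\nu-1})^2/y\geq0$. The ratio of the density
of $\log(\chi_\nu/\sqrt\nu)$ to the $\mathcal N(0,\frac1{2\nu})$ density has
logarithmic derivative $\nu(1+2y-e^{2y})\leq0$. A monotone likelihood ratio
orders the quantiles, so
\[
\sqrt{\nu-1}+\xi/\sqrt2\leq Q_\nu(\xi)\leq\sqrt\nu\,e^{\xi/\sqrt{2\nu}}.
\]
In particular $Q_\nu(0)\leq\sqrt\nu$, and the Gaussian isoperimetric inequality
gives $Q_\nu(\xi)\leq\sqrt\nu+\max\{\xi,0\}$. Use this bound when
$\xi\geq\sqrt{2\nu}$. Otherwise use $e^y\leq1+y+y^2$, valid for $y\leq1$. We get
\[
|Q_\nu(\xi)-\sqrt\nu-\xi/\sqrt2|\leq\frac{1+\xi^2}{\sqrt\nu},\qquad
|Q_\nu(\xi)-\sqrt\nu|\leq1+|\xi|.
\]
Hence $|Q_\nu(\xi)^2-\nu-\sqrt{2\nu}\,\xi|\leq C(1+\xi^2)$. The last two bounds
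also hold for $\nu=0$. Take $\nu=n-k$, and use $\sqrt n-\sqrt{n-k}\leq\sqrt k$
and $\sqrt{2k}\,|\xi|\leq k/2+\xi^2$.
\end{proof}

\begin{proposition}[{\cite[sections 1 and 3.1]{ftz}}]\label{FTZ}
As $y\downarrow0$, the probability that $f$ has no zero in $[-1+2y,1-2y]$ is
asymptotic to a positive constant times $y^{3/8}$.
\end{proposition}

In the time $s$, this interval has length $\log\frac{1-y}y$. By stationarity and
symmetry, $e^{3T/8}\mathcal P(T)$ therefore has a positive limit. Since
$\mathcal P$ is decreasing, $\mathcal P(T)\asymp e^{-3T/8}$ for all $T\geq0$.

\begin{proposition}\label{gauss}
Let $X$ be a continuous centered Gaussian process with nonnegative covariance.
For intervals $I_i$ and $I$ and piecewise continuous barriers, the following
hold.

(a) (Slepian \cite{slepian})
$P(X\leq\varphi_i\text{ on }I_i\text{ for all }i)
\geq\prod_iP(X\leq\varphi_i\text{ on }I_i)$.

(b) (Pr\'ekopa \cite{prekopa}) The map
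$\varphi\mapsto P(X\leq\varphi\text{ on }I)$ is log-concave.
\end{proposition}

Both follow from their finite dimensional versions by passing to a countable
dense set of times which contains the discontinuities of the barriers.

\end{document}
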